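\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vlambda}{\bm{\lambda}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\inr}{\mathsf{INR}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hnr}{H_{\mathrm{nr}}}

\begin{document}

\title{The Worst-Case Control Overhead of Scheduling in Full-Duplex Integrated Access and Backhaul Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Throughput-optimal scheduling of a fading integrated access and backhaul (IAB) tree uses channel information from the whole tree, and the time needed to exchange it grows with the depth $h$.
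In this work, we determine the worst-case throughput lost to this delay, up to constant factors.
We assume channels that are i.i.d.\ across slots, slots that last $N$ one-hop control delays, separate control resources, and negligible switching times.
For downlink traffic, we develop SPLICE, a deterministic algorithm that starts transmitting at once and revises its schedule as messages arrive.
It stabilizes a fraction $1-2/N$ of the ideal stability region for every depth and every level of self-interference, without using channel or traffic statistics.
Scheduling the entire tree thus costs at most one round trip between neighbors.
With joint uplink and downlink traffic, we prove that the optimal worst-case loss is $\Theta(\log\min\{h,N\})/N$ at every positive, finite level of self-interference.
The logarithm disappears when there is no self-interference, and also in half-duplex networks whose parent-facing panels carry no child backhaul.
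Finally, for policies that never withdraw a transmission within a slot, the optimal worst-case loss is $\Theta(\min\{h,\sqrt N\})/N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Integrated access and backhaul (IAB) extends millimeter-wave coverage by relaying traffic between a fiber-connected donor and user equipment (UE) over a tree of base stations \cite{polese}.
Each base station has several antenna panels.
Under half-duplex (HD) operation, it cannot transmit on one panel while receiving on another.
Full-duplex (FD) operation lifts this restriction, but every transmitting panel adds self-interference (SI) at the receiving ones.

Back-pressure scheduling stabilizes such a network throughout the interior of its stability region $\Lambda$, provided that a maximum-weight schedule is used in every slot \cite{tassiulas,georgiadis}.
Under fading, this schedule depends on the current channels of distant links.
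Their states must be relayed hop by hop before they change, and the waiting time is itself a loss of throughput.

Existing IAB schedulers either wait for this information or do without it.
For HD trees, \cite{gopalam} gave a distributed dynamic program for the maximum-weight schedule and analyzed local policies that decide from the root downward.
The work closest to ours is that of Cho, Joo, and Roberts \cite{cho}, who developed both approaches for multi-panel FD trees.
If $h$ is the depth and $\delta$ the one-hop control delay, their global policy waits up to $2h\delta$ in every slot.
Their reduced-overhead policy, FROM, waits up to $(h+1)\delta$.
Before this delay is charged, its general guarantee is $\frac{\beta}{2}\Lambda$ for downlink traffic, where $\beta\le1$ depends on the SI.
They leave open the treatment of joint uplink and downlink traffic, and whether the gap can be narrowed without much additional overhead.

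Other studies trade throughput for an overhead that does not depend on the network size.
For fixed link rates under primary interference, \cite{bui} attained a fraction $k/(k+2)$ of the region with $O(k)$ control rounds by improving the previous slot's schedule.
Using graph partitioning, \cite{sarkar} attained any fixed fraction below one.
For maximum-weight independent sets in trees on $n$ nodes, \cite{faour} showed that a deterministic $(1-\varepsilon)$-approximation takes $\Theta(\log^*(n)/\varepsilon)$ rounds.
When a slot lasts $N$ rounds, waiting $k$ rounds for an accuracy of order $1/k$ gives a total loss of order $1/\sqrt N$ at best.
In a different direction, \cite{reddy,narasimha} gave optimal policies for single-hop traffic with a prescribed pattern of information delays.
Their benchmark is the region attainable under those delays, whereas ours is $\Lambda$.

We ask how much of $\Lambda$ must be lost because information travels only one hop per $\delta$.
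We measure the loss in hop delays: an overhead of $H$ means that the interior of $(1-H/N)\Lambda$ is stabilized.
As in \cite{cho}, control messages have their own resources.
Unlike \cite{cho}, we allow data to be sent while these messages travel, and we allow the schedule to be revised within a slot at no switching cost.
The scheduler is then an anytime algorithm \cite{zilberstein}, and its overhead is bounded by the sum of its relative errors over the rounds.

This freedom does not by itself suggest a constant overhead.
For every $t$, there is a downlink network on which any schedule computed in $t$ rounds has relative error at least $1/(2t+5)$, and these errors have a divergent sum.
Our main result is that no single downlink network forces all of them.
A sequence of schedules can be computed whose relative errors sum to at most two.
When uplink traffic is combined with SI, one network can force an error of order $1/t$ at all times up to the order of its depth.

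Our contributions are listed below. All of them assume channels that are i.i.d.\ across slots and the timing model just described.
\begin{enumerate}
\item For downlink traffic, we develop SPLICE and prove that its overhead is at most $2$ on every IAB tree and at every SI level (Theorem~\ref{thm:dl}). No bound below $1/2$ can hold for all depths and slot lengths.
\item For joint traffic, we prove that the optimal worst-case overhead is $\Theta(\log\min\{h,N\})$ (Theorems~\ref{thm:joint} and~\ref{thm:lower}). The lower bound holds at every positive, finite SI level, even with constant backhaul channels.
\item We show that this logarithm is caused by residual SI. With joint traffic, the overhead is at most $2$ without SI. It is at most $6$ under HD operation if no parent-facing panel carries a child backhaul, a condition that the lower-bound network also meets (Theorem~\ref{thm:extremes}).
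\item We show that revision is necessary. For policies that never withdraw a transmission within a slot, which include both policies of \cite{cho}, the optimal worst-case overhead is $\Theta(\min\{h,\sqrt N\})$, even for downlink traffic.
\end{enumerate}

Several ingredients are borrowed.
SPLICE uses a truncated form of the recursion in \cite{cho}, and its first stage follows their alternation between even and odd depths.
Its exchange step adapts the alternating-path exchange for matchings \cite{berge}.
Theorem~\ref{thm:joint} applies the shifting technique of \cite{baker}, and the lower bounds are indistinguishability arguments in the model of \cite{linial}.
The main new step is to merge optimal schedules of overlapping windows locally, in such a way that the errors of successive stages telescope.

Section~\ref{sec:model} defines the model.
Section~\ref{sec:splice} develops SPLICE, and Section~\ref{sec:joint} treats joint traffic.
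Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:numerical} evaluates the guarantees, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the network of \cite{cho}.
A network $\mathcal G$ consists of a tree of IABs rooted at the donor $r$, together with its UEs, flows, and channel statistics.
IAB $n$ has depth $h_n\le h$, where $h_r=0$ and $h\ge1$, and it knows its own depth.
It carries a set $\mathcal P_n$ of $p_n$ panels.
For $n\ne r$, panel $P_n^1$ faces the parent, and $b_n$ denotes the downlink backhaul into $n$.
The two directions of a backhaul use the same pair of panels, and each UE is served by one panel.

\subsection{Structure of IAB}

Link $\ell$ supports $R_\ell(m)\ge0$ bits per slot when its receiving IAB $n$ has $m\in\{0,\ldots,p_n-1\}$ transmitting panels.
For a link received by a UE, only $m=0$ is used.
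In \cite{cho}, $R_\ell(m)$ is the Shannon rate at the signal-to-interference-plus-noise ratio (SINR)
\begin{equation}\label{eq:sinr}
\frac{\snr_\ell}{1+m\,\inr},
\end{equation}
rounded down to a finite table of modulation and coding schemes (MCSs).
Here $\inr$ is the interference-to-noise ratio caused by one panel.
Our algorithms need only that $R_\ell(m)$ is nonincreasing in $m$.
Outages and prohibited receptions are represented by zero rates.
The collection of all functions $R_\ell$ is the \emph{channel state}.

A \emph{transmission} is a pair $(\ell,m)$, meaning that link $\ell$ is coded at rate $R_\ell(m)$.
This is a form of the virtual links of \cite{choi}.
A \emph{schedule} is a set of transmissions such that
\begin{itemize}
\item[(F1)] each panel takes part in at most one transmission, and
\item[(F2)] an IAB that receives $(\ell,m)$ sends at most $m$ transmissions.
\end{itemize}
Every subset of a schedule is a schedule.

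\subsection{Queueing Model}

Each flow $f$ runs from the donor to a UE or from a UE to the donor, and has mean arrival rate $\lambda_f$.
Let $\lambda_\ell$ be the total rate of the flows that cross link $\ell$.
Every node on the route of $f$ keeps a queue of $Q_n^f(\tau)$ bits at the start of slot $\tau$, with $Q_n^f=0$ at the destination.
Bits received in one slot can be forwarded from the next.
The network is \emph{stable} if
\[
\limsup_{T\to\infty}\frac1T\sum_{\tau<T}\sum_{n,f}\E[Q_n^f(\tau)]<\infty .
\]

The following assumption is in force throughout.

\begin{assumption}\label{as:iid}
The channel state takes finitely many values, is constant within a slot, and is i.i.d.\ across slots.
It may be correlated across links.
Arrivals are i.i.d.\ across slots, have finite second moments, and are independent of the channels.
\end{assumption}

The region $\Lambda$ consists of the vectors $\vlambda\ge0$ for which some randomized choice of schedule, made with full knowledge of the channel state, offers mean rate at least $\lambda_\ell$ on every link.
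This is the global stability region of \cite{cho}, because coding for more transmitting panels than are present can only lower a rate.
We call $\vlambda$ \emph{interior} to $\rho\Lambda$ if $\vlambda+\varepsilon\mathbf 1\in\rho\Lambda$ for some $\varepsilon>0$.

\subsection{Scheduling Policy}

A slot of duration $T_s$ consists of $N=T_s/\delta$ synchronous rounds, indexed by $t=0,\ldots,N-1$.
At round $0$, each IAB knows the states of its incident links.
A control message sent to a neighbor during round $t$ is available at round $t+1$ and does not disturb data transmission.

In each round, an IAB sets each panel to send a transmission, to listen to a link, or to stay idle.
Switching takes no time, and UEs follow their serving IAB without delay.
A transmission $(\ell,m)$ succeeds if its receiver listens to $\ell$ and has at most $m$ transmitting panels.
It then carries up to $R_\ell(m)/N$ bits.
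The successful transmissions of round $t$ form a schedule $\vs_t$.

\begin{definition}\label{def:policy}
A policy is \emph{distributed} if the action of IAB $n$ in round $t$ depends only on the history of the network before the current slot, on common randomness, and on the current states of the links incident to IABs within $t$ hops of $n$.
A distributed policy is \emph{non-revising} if $\vs_0\subseteq\vs_1\subseteq\cdots\subseteq\vs_{N-1}$ in every slot.
\end{definition}

In both policies of \cite{cho}, a selected link waits for its control delay and then transmits until the slot ends.
Hence both are non-revising.

\begin{definition}\label{def:overhead}
The \emph{control overhead} $H(\mathcal G)$ is the infimum of all $H\in[0,N]$ such that every $\vlambda$ interior to $(1-H/N)\Lambda$ is stabilized by some distributed policy.
The same quantity for non-revising policies is $\Hnr(\mathcal G)$.
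\end{definition}

These definitions allow unlimited message sizes and full knowledge of the statistics, which strengthens the lower bounds.
Our algorithms use no statistics.

Given multipliers $q_\ell\ge0$, define
\[
w_\ell(m)=q_\ell R_\ell(m),\qquad W(\vs)=\sum_{(\ell,m)\in\vs}w_\ell(m),
\]
and let $W^\star$ be the largest weight of a schedule.
Our algorithms use the back-pressure multipliers
\begin{equation}\label{eq:bp}
q_\ell(\tau)=\max_{f\text{ crossing }\ell}\bigl(Q_n^f(\tau-1)-Q_{n'}^f(\tau-1)\bigr)^+
\end{equation}
for a link from $n$ to $n'$, with $q_\ell=0$ if $\tau=0$ or if no flow crosses $\ell$.
When $q_\ell>0$, the link serves a maximizing flow, and otherwise it carries no data.
The queue lengths in \eqref{eq:bp} are one slot old, so both endpoints know $q_\ell$ at round $0$.

The next lemma reduces the analysis to a single slot.
Its first part is the standard argument for approximate back-pressure scheduling \cite{georgiadis,lin}.

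\begin{lemma}\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item Suppose that an algorithm satisfies
\begin{equation}\label{eq:shortfall}
\sum_{t=0}^{N-1}\bigl(W^\star-\E[W(\vs_t)]\bigr)\le H\,W^\star
\end{equation}
for every channel state and all multipliers, where the expectation is over its own randomness.
With the multipliers \eqref{eq:bp}, it stabilizes every $\vlambda$ interior to $(1-H/N)\Lambda$.
\item Let $\vlambda^0\in\Lambda$ have positive entries, and fix multipliers with $Z=\sum_\ell q_\ell\lambda^0_\ell>0$.
If every distributed policy satisfies $\sum_t\E[W(\vs_t)]\le NZ-D$ in every slot, with the expectation also over the channels, then $H(\mathcal G)\ge D/Z$.
The same holds for non-revising policies and $\Hnr(\mathcal G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\section{Splicing Algorithm for Downlink Traffic}\label{sec:splice}

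In this section all flows are downlink, and uplinks are ignored.
We first compute optimal schedules for windows of consecutive depths.
We then merge them into schedules for the whole tree and show that the merging can be done locally.

\subsection{Finding the Window Schedules}

The \emph{level} of a transmission is the depth of its sender.
For integers $a$ and $b$, let $V[a,b]$ be the largest weight of a schedule whose levels lie in the \emph{window} $[a,b]$.
Windows may extend beyond $[0,h]$, and $V[a,b]=0$ if $a>b$.

For each horizon $u\ge-1$, IAB $n$ computes two sets of outgoing transmissions.
The set $S_n^T(u)$ is used when its parent transmits to it, and $S_n^{\ID}(u)$ is used otherwise.
It also computes a gain $g_n(u)$ and a panel count $m_n(u)$ for its parent.
The donor needs only $S_r^{\ID}(u)$.
At $u=-1$, both sets are empty, $m_n(-1)=0$, and $g_n(-1)=w_{b_n}(0)$.

For $u\ge0$, the candidates at $n$ are the access transmissions $(\ell,0)$, with gain $w_\ell(0)$, and the transmissions $(b_c,m_c(u-1))$ to child IABs $c$, with gain $g_c(u-1)$.
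Let $\psi_{n,k}(u)$ be the largest positive gain on panel $k$, or zero if there is none.
The set $S_n^{\ID}(u)$ contains one best candidate from each panel with $\psi_{n,k}(u)>0$.
For $n\ne r$, set
\begin{equation}\label{eq:gain}
g_n(u)=\max_{P\subseteq\mathcal P_n\setminus\{P_n^1\}}
\Bigl[w_{b_n}(|P|)-\sum_{k\in\mathcal P_n\setminus P}\psi_{n,k}(u)\Bigr].
\end{equation}
For a maximizing $P$, let $m_n(u)=|P|$, and let $S_n^T(u)$ be the part of $S_n^{\ID}(u)$ sent from panels in $P$.
Ties are broken by a fixed rule.
A parent already knows $g_c(-1)$, so horizon $u$ can be computed at round $u$.

\begin{lemma}\label{lem:window}
Process the IABs with depth in $[a,b]$ from the top down.
Let IAB $n$ send $S_n^T(b-h_n)$ if its parent sends to it, and $S_n^{\ID}(b-h_n)$ otherwise.
The result is a schedule of weight $V[a,b]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:splice}.
\end{proof}

\subsection{Splicing Overlapping Windows}

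Let $b-a\ge0$ be even.
Let $\vy$ be a schedule within $[a,b]$, and let $\vx$ be a schedule whose levels are all at least $a+2$.
The \emph{splice} of $\vy$ onto $\vx$ has three steps.
\begin{enumerate}
\item Mark every transmission of $\vy$ at levels $a$ and $a+1$.
\item Process the IABs of depth at least $a+2$ from the top down. If $n$ receives a marked transmission in one schedule, mark each transmission that $n$ sends in the other schedule from a panel on which it does not transmit in the first.
\item Move every marked transmission to the opposite schedule.
\end{enumerate}
Let $\vx'$ and $\vy'$ be the resulting sets, and write $\vy\triangleright\vx$ for $\vx'$.

\begin{lemma}\label{lem:exchange}
Both $\vx'$ and $\vy'$ are schedules, and $\vy'$ lies within $[a+2,b]$.
Consequently,
\begin{equation}\label{eq:exchange}
W(\vy\triangleright\vx)\ge W(\vx)+W(\vy)-V[a+2,b].
\end{equation}
\end{lemma}
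\begin{proof}
See Appendix~\ref{app:splice}.
\end{proof}

Fix a \emph{stage} $i\ge0$ and a \emph{parity} $p\in\{0,1\}$.
For $a\equiv p\pmod 2$, let $\vy^a$ be the schedule of Lemma~\ref{lem:window} for the window $[a,a+2i]$.
Starting from $\vx^a=\varnothing$ for $a>h$, define
\begin{equation}\label{eq:z}
\vx^a=\vy^a\triangleright\vx^{a+2},\qquad \vz^{i,p}=\vx^{-p}.
\end{equation}
The errors of all these schedules together amount to at most one optimal schedule.

\begin{lemma}\label{lem:sum}
For every channel state and all multipliers,
\begin{equation}\label{eq:sum}
\sum_{i=0}^{\infty}\sum_{p=0}^{1}\bigl(W^\star-W(\vz^{i,p})\bigr)\le W^\star .
\end{equation}
\end{lemma}
\begin{proof}
Let $F_i=\sum_{a\in\mathbb Z}V[a,a+2i]$, so that $F_{-1}=0$.
By \eqref{eq:exchange},
\[
W(\vx^a)-W(\vx^{a+2})\ge V[a,a+2i]-V[a+2,a+2i].
\]
The right side is zero for $a>h$ and for $a\le-2$, since the two windows then contain the same levels of the tree.
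Summing over the remaining $a$ of both parities gives
\begin{equation}\label{eq:stage}
W(\vz^{i,0})+W(\vz^{i,1})\ge F_i-F_{i-1}.
\end{equation}
Hence the $2I+2$ schedules of stages $0,\ldots,I$ have total weight at least $F_I$.

The restriction of an optimal schedule to a window is a schedule, and each level lies in exactly $2I+1$ of the windows $[a,a+2I]$.
Therefore
\begin{equation}\label{eq:cover}
F_I\ge(2I+1)W^\star .
\end{equation}
The sum in \eqref{eq:sum} over $i\le I$ is thus at most $W^\star$ for every $I$.
\end{proof}

\subsection{Implementation}

The recursion \eqref{eq:z} runs sequentially through the whole tree.
However, it changes the outgoing set of each IAB at most once after that set is first assigned, so the splices can run in parallel.

For parity $p$, call $n$ a \emph{leader} if $h_n\equiv p\pmod2$, and a \emph{follower} otherwise.
Algorithm~\ref{alg:splice} keeps a separate outgoing set $X_n$ for each pair $(i,p)$.
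A mark is passed to a child as a token that carries the remaining horizon of its window.
Messages are tagged with their pair $(i,p)$.

\begin{algorithm}[t]
\small
\caption{SPLICE at IAB $n$}\label{alg:splice}
\textit{Upward messages}\;
At round $u$, compute horizon $u$ and, if $n\ne r$, send $(g_n(u),m_n(u))$ to the parent\;
\textit{Downward messages for each $(i,p)$, starting from $X_n=\varnothing$}\;
\eIf{$n$ is a leader}{
At round $2i$, set $X_n\gets S_n^{\ID}(2i)$ and tell each child whether its backhaul is in $X_n$\;
\If{a token $u$ arrives}{
Delete from $X_n$ the transmissions on panels not used by $S_n^T(u)$\;
If $u\ge1$, send token $u-1$ over each deleted backhaul\;
}
}{
At round $2i+1$, set $X_n\gets S_n^T(2i-1)$ if the parent selected $b_n$, and $X_n\gets S_n^{\ID}(2i-1)$ otherwise\;
Send token $2i-2$ over each backhaul in $X_n$\;
\If{a token $u$ arrives}{
Add to $X_n$ the transmissions of $S_n^{\ID}(u)$ on panels not used by $X_n$\;
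Send token $u-1$ over each added backhaul\;
}
}
\textit{Data}\;
In rounds $4i+2p$ and $4i+2p+1$, send the set $X_n$ of $(i,p)$, and listen to $b_n$ if $n\ne r$ and $P_n^1$ is unused\;
\end{algorithm}

\begin{lemma}\label{lem:local}
For every $(i,p)$, the sets $X_n$ are final at round $4i$, and their union is $\vz^{i,p}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:splice}.
\end{proof}

Every transmission in $X_n$ includes its rate.
No further handshake is therefore needed to select the MCS.

\subsection{Computational Complexity}

The maximum in \eqref{eq:gain} is found by sorting the panels.
One horizon thus costs $O(L_n+p_n\log p_n)$ operations at an IAB with $L_n$ incident links.
Each backhaul carries one gain and one count upward per round.
For each pair $(i,p)$, it carries at most one bit and one token downward.

If $2i\ge h+1$, every window in \eqref{eq:z} reaches level $h$.
The bounds \eqref{eq:exchange} then sum to $V[0,h]=W^\star$, so $\vz^{i,p}$ is optimal and can be kept for the rest of the slot.
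At most $O(\min\{h,N\})$ stages are needed.

\subsection{Stability Region of SPLICE}

\begin{theorem}\label{thm:dl}
On every IAB tree with only downlink flows, SPLICE with the multipliers \eqref{eq:bp} stabilizes every $\vlambda$ interior to
\[
\Bigl(1-\frac{2\delta}{T_s}\Bigr)\Lambda .
\]
In particular, $H(\mathcal G)\le2$ for every depth, number of panels, and SI level.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:local}, $\vz^{i,p}$ is ready when it is first used.
It is a schedule, so each of its receivers is listening and all of its transmissions succeed.
Each $\vz^{i,p}$ is used in at most two rounds, and the terms of \eqref{eq:sum} are nonnegative.
Hence \eqref{eq:shortfall} holds with $H=2$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

The schedule need not change as often as every second round.

\begin{corollary}\label{cor:few}
For downlink traffic, a variant of SPLICE that uses one common random bit per slot stabilizes the interior of $(1-4/N)\Lambda$ and revises its schedule at most $\lceil\log_2(h+1)\rceil$ times per slot.
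\end{corollary}
\begin{proof}
See Appendix~\ref{app:splice}.
\end{proof}

\section{Joint Uplink and Downlink Traffic}\label{sec:joint}

Lemma~\ref{lem:exchange} uses the fact that an IAB has only one incoming link.
With uplink traffic it has several, and they may tolerate different amounts of SI.
We first give a bound that holds for all such networks.

\begin{theorem}\label{thm:joint}
For every IAB tree of depth at most $h$, with arbitrary uplink and downlink flows,
\begin{align}
H(\mathcal G)&\le\sum_{d=1}^{\min\{h,N\}}\frac2d\le2+2\ln\min\{h,N\},\label{eq:log}\\
\Hnr(\mathcal G)&\le\min\bigl\{2h,\,2\sqrt{2N}\bigr\}.\label{eq:sqrt}
\end{align}
\end{theorem}
\begin{proof}
For $d\ge1$, draw a common offset $o$ uniformly modulo $d$.
Delete both directions of the parent backhaul of every non-root IAB with $h_n\equiv o\pmod d$.
Each link is deleted with probability at most $1/d$, so the best remaining schedule has expected weight at least $(1-1/d)W^\star$.
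Each remaining component has height at most $d-1$ and diameter at most $2d-2$.
Its IABs can therefore agree on its best schedule by round $2d-2$, for instance through the two passes of \cite{cho}.

For $d\le h$, use this schedule in rounds $2d-2$ and $2d-1$.
From round $2h$ on, use an optimal schedule of the whole tree.
Lemma~\ref{lem:reduction} gives \eqref{eq:log}.

A non-revising policy can fix one $d$ and stay idle until round $2d-2$.
It satisfies \eqref{eq:shortfall} with $H=2d-2+N/d$, which is at most $2\sqrt{2N}$ for $d=\lceil\sqrt{N/2}\rceil$.
Waiting for the optimal schedule instead gives $H=2h$.
\end{proof}

At the two extremes of SI, the dependence on depth can again be removed.

\begin{theorem}\label{thm:extremes}
Consider an IAB tree with arbitrary uplink and downlink flows.
\begin{enumerate}
\item If no rate depends on $m$ ($\inr=0$), then $H(\mathcal G)\le2$.
\item If $R_\ell(m)=0$ for all $m\ge1$ ($\inr=\infty$), and no non-root IAB $n$ has a child backhaul on $P_n^1$, then $H(\mathcal G)\le6$.
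\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:extremes}.
\end{proof}

\section{Lower Bounds on Control Overhead}\label{sec:lower}

We now show that the orders in Theorems~\ref{thm:dl} and~\ref{thm:joint} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $h,N\ge1$.
Each of the following holds for some network of depth at most $h$ with constant backhaul channels and independent access channels.
\begin{enumerate}
\item All flows are downlink, and $H(\mathcal G)\ge g/(2g+3)$, where $g=\min\{h,N\}$.
\item All flows are downlink, and $\Hnr(\mathcal G)\ge\frac17\min\{h,\lfloor\sqrt N\rfloor\}$.
\item For $h\ge2$ and any prescribed $0<\inr<\infty$, the network has uplink and downlink flows, and
\[
H(\mathcal G)\ge\tfrac1{28}\ln\min\{h/2,\,N\}.
\]
Here each IAB has three panels, each parent-facing panel serves only the parent, and the rates follow \eqref{eq:sinr} with an MCS table that depends on $h$ and $\inr$.
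\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The network in part 3) is a line of relays, each receiving from a UE.
Depending on its fade, this uplink tolerates either no transmitting panel or one.
At full load, a relay must orient its two backhauls in opposite directions in the first case and in the same direction in the second.
The relative direction of two distant backhauls is then determined by the parity of all the fades between them.
No local view reveals this parity, so errors occur at every scale.
The backhaul rates in the example are proportional to the traffic they aggregate, and the ratio of the largest to the smallest positive rate is $3h/2$.

Combining Theorems~\ref{thm:dl}, \ref{thm:joint}, and~\ref{thm:lower} gives the following characterization.

\begin{corollary}\label{cor:laws}
For $h,N\ge2$, take suprema over networks of depth at most $h$.
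With absolute implied constants,
\begin{align*}
\sup_{\text{downlink flows}}H(\mathcal G)&=\Theta(1),\\
\sup_{\text{arbitrary flows}}H(\mathcal G)&=\Theta(\log\min\{h,N\}),\\
\sup\,\Hnr(\mathcal G)&=\Theta(\min\{h,\sqrt N\}),
\end{align*}
where the last line holds for both classes of flows.
\end{corollary}

\section{Numerical Comparison}\label{sec:numerical}

Table~\ref{tab:numbers} evaluates the proved guarantees for $\delta=5~\mu$s and the slot duration $T_s=125~\mu$s used in \cite{cho}.
The entries are guaranteed fractions of $\Lambda$, rounded down, and are not simulation results.
A particular network may do better under any of these policies.

\begin{table}[h]
\centering
\caption{Guaranteed Fraction of $\Lambda$ for $N=25$}\label{tab:numbers}
\begin{tabular}{llccc}
\hline
\textbf{Policy} & \textbf{Traffic} & $h=3$ & $h=6$ & $h=12$\\
\hline
Global policy \cite{cho} & Joint & $0.76$ & $0.52$ & $0.04$\\
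Revising policy \eqref{eq:log} & Joint & $0.85$ & $0.80$ & $0.75$\\
SPLICE & Downlink & $0.92$ & $0.92$ & $0.92$\\
\hline
\end{tabular}
\end{table}

Revision improves the guarantee already at depth three, the depth simulated in \cite{cho}.
For comparison, the general guarantee $\beta/2$ of FROM is at most $0.5$ before any control delay is charged.

\section{Conclusion}\label{sec:conclusion}

This paper determined the order of the worst-case control overhead of IAB trees under i.i.d.\ block fading, with separate control resources and free switching.
For downlink traffic, splicing overlapping window schedules limits the overhead to two hop delays at any depth.
For joint traffic with residual SI, a logarithmic overhead is both sufficient and necessary in the worst case.
Without revision, the worst-case overhead grows linearly in the depth until it reaches the order of $\sqrt N$.

The best universal downlink constant lies between $1/2$ and $2$, and we have not determined it.
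We also do not know whether a constant overhead is possible for uplink-only FD traffic, or for joint HD traffic when parent and child backhauls share a panel.

\appendices

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\subsection{Proof of 1)}

Let $\rho=1-H/N$.
There is nothing to prove if $\rho\le0$, so suppose that $\rho>0$ and $\vlambda+\varepsilon\mathbf1\in\rho\Lambda$.
Let $\mu_\ell(\tau)$ be the service offered on $\ell$ during slot $\tau$.
Then $\sum_\ell q_\ell\mu_\ell=\frac1N\sum_tW(\vs_t)$.
The multipliers are independent of the current channel state.
By \eqref{eq:shortfall} and the definition of $\Lambda$,
\begin{equation}\label{eq:service}
\E\Bigl[\sum_\ell q_\ell\mu_\ell\Bigr]\ge\rho\,\E[W^\star]\ge\sum_\ell(\lambda_\ell+\varepsilon)\E[q_\ell].
\end{equation}

Let $L(\tau)=\frac12\sum_{n,f}Q_n^f(\tau)^2$.
Let $\Gamma_\ell(\tau)$ be the current backlog difference across $\ell$ of the flow that it serves, or zero if it serves none.
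Squaring the queue recursions gives
\begin{align*}
&\E[L(\tau+1)-L(\tau)]\\
&\quad\le C_1+\sum_f\lambda_f\E[Q^f_{\mathrm{src}(f)}(\tau)]-\sum_\ell\E[\mu_\ell(\tau)\Gamma_\ell(\tau)],
\end{align*}
where $C_1<\infty$ because rates are bounded and arrivals have finite second moments.

The expected absolute change of a queue in one slot is bounded.
For $\tau\ge1$, we may therefore replace the queues at $\tau$ by those at $\tau-1$ on the right side, at the cost of a constant.
This replaces $\Gamma_\ell(\tau)$ by $q_\ell(\tau)$.
Summing backlog differences along the route of $f$ gives
\begin{equation}\label{eq:route}
Q_n^f(\tau-1)\le\sum_{\ell\text{ on the route of }f}q_\ell(\tau)
\end{equation}
for every $n$.
With \eqref{eq:service}, we obtain
\[
\E[L(\tau+1)-L(\tau)]\le C_2-\varepsilon\sum_\ell\E[q_\ell(\tau)].
\]
Summing over $\tau$ bounds the time average of $\sum_\ell\E[q_\ell]$, and \eqref{eq:route} then gives stability.

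\subsection{Proof of 2)}

Weights are nonnegative, so $D/Z\le N$, and we may assume $H(\mathcal G)<N$.
Take $H(\mathcal G)<H'<H<N$.
Since $\vlambda^0$ has positive entries and $\Lambda$ is downward closed, $(1-H/N)\vlambda^0$ is interior to $(1-H'/N)\Lambda$.
Some distributed policy therefore stabilizes it.

Under this policy, the expected total backlog is bounded along some sequence of times $T\to\infty$.
Every bit that has arrived and is no longer queued has crossed all links of its route.
Along this sequence,
\[
\frac1T\sum_{\tau<T}\E[\mu_\ell(\tau)]\ge\Bigl(1-\frac HN\Bigr)\lambda_\ell^0-o(1).
\]
Multiplying by $q_\ell$ and summing gives $Z-D/N\ge(1-H/N)Z$, that is, $H\ge D/Z$.
Now let $H$ decrease to $H(\mathcal G)$.
The argument for non-revising policies is identical.

\section{Derivation of SPLICE}\label{app:splice}

\subsection{Proof of Lemma~\ref{lem:window}}

Let $\nu_n^{\ID}(u)$ be the largest weight of a schedule whose senders lie in the subtree of $n$, within $u$ hops of $n$.
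Let $\nu_n^T(u)$ be the corresponding maximum when the schedule also contains a transmission on $b_n$.
We show by induction that $g_n(u)=\nu_n^T(u)-\nu_n^{\ID}(u)$ and that the stated choices attain both values.
This is immediate for $u=-1$.

Let $u\ge0$.
Once the outgoing links of $n$ are chosen, the subtrees of its children can be optimized separately.
Child $c$ contributes $\nu_c^{\ID}(u-1)$, plus $g_c(u-1)$ if $b_c$ is used.
With $B=\sum_c\nu_c^{\ID}(u-1)$, this gives
\[
\nu_n^{\ID}(u)=B+\sum_{k\in\mathcal P_n}\psi_{n,k}(u),
\]
which is attained by $S_n^{\ID}(u)$.

Suppose that $n$ receives $(b_n,m)$ and transmits on the panel set $P$.
Then $P_n^1\notin P$ and $m\ge|P|$, so the weight is at most
\[
B+w_{b_n}(|P|)+\sum_{k\in P}\psi_{n,k}(u).
\]
For each $P\subseteq\mathcal P_n\setminus\{P_n^1\}$, this value is attained by $(b_n,|P|)$ together with the part of $S_n^{\ID}(u)$ on $P$.
Maximizing over $P$ and subtracting $\nu_n^{\ID}(u)$ gives \eqref{eq:gain}.

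Finally, if the window meets the tree, $V[a,b]$ is the sum of $\nu_n^{\ID}(b-h_n)$ over the IABs of depth $\max\{a,0\}$.
This is the weight of the stated schedule.

\subsection{Proof of Lemma~\ref{lem:exchange}}

Marked transmissions belong to $\vy$ at levels $a,a+1,a+3,\ldots$, and to $\vx$ at levels $a+2,a+4,\ldots$.
Since $b-a$ is even, a mark at level $b+1$ would belong to $\vy$, which has no transmission there.
Hence no mark lies deeper than level $b$, and $\vy'$ lies within $[a+2,b]$.

The link of a marked transmission does not occur in the opposite schedule, because its sending panel does not transmit there.
Thus
\begin{equation}\label{eq:conserve}
W(\vx')+W(\vy')=W(\vx)+W(\vy).
\end{equation}

It remains to check (F1) and (F2) at each IAB $n$.
If $h_n\le a+1$, the transmissions incident to $n$ in $\vx'$ are exactly those in $\vy$, and there are none in $\vy'$.
If $h_n\ge a+2$ and $n$ receives no marked transmission, nothing incident to $n$ moves.

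Otherwise, $n$ receives a marked transmission $(b_n,m)$ in one schedule, where it sends a set $S$ from a panel set $P$.
Feasibility gives
\begin{equation}\label{eq:panels}
P_n^1\notin P,\qquad |P|\le m.
\end{equation}
In the other schedule, $n$ receives nothing and sends a set $S'$.

After the move, $n$ receives nothing in the first schedule.
It sends $S$ together with the part of $S'$ outside $P$, so each panel is used at most once.
In the second schedule, $n$ now receives $(b_n,m)$ and sends the part of $S'$ on $P$.
This is feasible by \eqref{eq:panels}.

Both sets are therefore schedules.
In particular, $W(\vy')\le V[a+2,b]$, and \eqref{eq:conserve} gives \eqref{eq:exchange}.

\subsection{Proof of Lemma~\ref{lem:local}}

We follow the outgoing set of each IAB in $\vx^a$ as $a$ decreases.
A leader at depth $a$ and its children send nothing in $\vx^{a+2}$.
Splice $a$ gives them their outgoing sets in $\vy^a$.
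By Lemma~\ref{lem:window}, these are the sets that Algorithm~\ref{alg:splice} assigns at rounds $2i$ and $2i+1$.
If the donor is a follower, splice $-1$ does the same for it.

Later splices only delete transmissions sent by leaders and only add transmissions sent by followers.
They change the outgoing set of $n$ only when they move $b_n$.
If $n$ is a leader, $b_n$ is sent by a follower, so it can enter $\vx$ once and never leaves.
If $n$ is a follower, then after the initial assignment $b_n$ can leave $\vx$ once and never returns.
In both cases, at most one later splice $a'$ moves $b_n$, and that splice finds $n$ with its initial outgoing set.

Put $u=a'+2i-h_n$.
\begin{itemize}
\item If $n$ is a leader, then $b_n$ comes from $\vy^{a'}$. Hence $u\ge0$, and $n$ sends $S_n^T(u)$ in $\vy^{a'}$. The splice deletes the transmissions of $n$ on panels that this set does not use.
\item If $n$ is a follower, then $b_n$ does not occur in $\vy^{a'}$. Here $u\ge-1$, and $n$ sends $S_n^{\ID}(u)$ in $\vy^{a'}$. The splice adds the transmissions of this set on the panels where $n$ is not yet transmitting. Nothing is added if $u=-1$.
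\end{itemize}
These are the two token rules of Algorithm~\ref{alg:splice}.
A backhaul in the initial set of a follower is moved with $u=2i-2$ at its receiver, and $u$ falls by one at each further hop.
By induction on depth, $n$ receives a token exactly when a later splice moves $b_n$ with $u\ge0$, and the token equals $u$.
The algorithm therefore produces $\vz^{i,p}$.

For $i\ge1$, the initial sets are assigned by round $2i+1\le4i$.
The first tokens have value $2i-2$ and arrive at round $2i+2$, so a token $u\ge0$ arrives at round $4i-u\le4i$.
All horizons used are at most $2i$ and are available when needed.
For $i=0$, the leaders finish at round $0$ and the sets of the followers stay empty.

\subsection{Proof of Corollary~\ref{cor:few}}

Let $\Delta_i=2W^\star-(F_i-F_{i-1})$.
By \eqref{eq:stage} and \eqref{eq:cover}, $\Delta_i\ge0$ and $\sum_i\Delta_i\le W^\star$.
Splicing an optimal schedule of $[a,a+2i]$ onto one of $[a+2,a+2i+2]$ gives
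\begin{align*}
&V[a,a+2i+2]+V[a+2,a+2i]\\
&\qquad\ge V[a,a+2i]+V[a+2,a+2i+2].
\end{align*}
Summing over $a$ yields $F_{i+1}+F_{i-1}\ge2F_i$, so $\Delta_i$ is nonincreasing.

Choose $p$ by a fair coin and run only the stages $0,1,2,4,\ldots,2^J$, where $J=\lceil\log_2(h+1)\rceil-1$.
Switch to $\vz^{i,p}$ at round $4i$ for each of these stages.
This makes at most $J+1$ revisions, and stage $2^J$ is optimal because $2^{J+1}\ge h+1$.

In rounds $4i,\ldots,4i+3$, the schedule in use is either optimal or from a stage at least $\lfloor i/2\rfloor$.
By \eqref{eq:stage}, its expected weight is at least $W^\star-\Delta_{\lfloor i/2\rfloor}/2$.
The left side of \eqref{eq:shortfall} is thus at most $2\sum_i\Delta_{\lfloor i/2\rfloor}\le4W^\star$.

\section{Proof of Theorem~\ref{thm:extremes}}\label{app:extremes}

\subsection{Proof of 1)}

Every transmission received by IAB $n$ may use $m=p_n-1$ at no loss, and (F2) then follows from (F1).
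The two directions of a link occupy the same panels.
For each pair of endpoints, keep only the heavier direction, which both endpoints know at round $0$.
Treat it as a downlink of the same weight.
This leaves $W^\star$ unchanged.

Run SPLICE on the resulting instance and use each selected link in its true direction.
If the parent backhaul of $n$ is really an uplink, then $n$ transmits on it whenever Algorithm~\ref{alg:splice} would listen.
The attempt succeeds exactly when the parent has selected the link, which the parent can confirm within the round.
A failed attempt harms no other link because there is no SI.
Hence \eqref{eq:shortfall} holds with $H=2$.

\subsection{Proof of 2)}

\emph{Reduction to node states.}
After its zero-weight transmissions are removed, a schedule has no IAB that both sends and receives.
We may thus assign each IAB a state, TX or RX, and then choose the best schedule compatible with these states.

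Let $\alpha_{n,k}$ be the largest weight of an access link on panel $k$ in the direction permitted by the state of $n$, or zero if there is none.
If child $c$ has the state opposite to that of $n$, exactly one direction of its backhaul is usable.
Let $e_c$ be the weight of this direction minus $\alpha_{c,P_c^1}$.
Since $P_c^1$ carries no other backhaul, the best compatible schedule has weight $f=\sum_nf_n$, where
\begin{equation}\label{eq:fn}
f_n=\sum_{k\in\mathcal P_n}\max\Bigl\{\alpha_{n,k},\ \max_c e_c\Bigr\}.
\end{equation}
The inner maximum is over the children on panel $k$ whose state is opposite to that of $n$.
Each $f_n$ is nonnegative and depends only on the state of $n$ and on its set of opposite children.
It is nondecreasing in this set.

By default, let even depths be TX and odd depths be RX.
Describe an assignment by the set $X$ of IABs that differ from the default.
Then $W^\star=\max_Xf(X)$, and a child is opposite to its parent exactly when both or neither belong to $X$.
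Let $U[a,b]$ be the maximum of $f(Y)-f(\varnothing)$ over sets $Y$ with depths in $[a,b]$.

\emph{Exchange.}
Let $a\ge0$, let $Y$ have depths in $[a,b]$, and let $X$ have depths at least $a+1$.
Let $A$ consist of those IABs in $Y\setminus X$ all of whose ancestors of depth at least $a$ also lie in $Y\setminus X$.
Put $X'=X\cup A$ and $Y'=Y\setminus A$.
Then $Y'$ has depths in $[a+1,b]$.
There are three cases for an IAB $n$.
\begin{itemize}
\item If $h_n=a-1$, the states of all its children are exchanged. Hence $f_n(X')=f_n(Y)$ and $f_n(Y')=f_n(X)$.
\item If $n\in A$, each child of $n$ in $Y$ lies in $X'$, and each child outside $X$ lies outside $Y'$. Hence $f_n(X')\ge f_n(Y)$ and $f_n(Y')\ge f_n(X)$.
\item Otherwise, neither $n$ nor any of its children lies in $A$, and $f_n$ is unchanged in both assignments.
\end{itemize}
Summing gives $f(X')+f(Y')\ge f(X)+f(Y)$.
If $Y$ attains $U[a,b]$, then
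\begin{equation}\label{eq:hd-exchange}
f(X')\ge f(X)+U[a,b]-U[a+1,b].
\end{equation}

\emph{Telescoping.}
At stage $i\ge1$, let $Y^a$ attain $U[a,a+i-1]$.
Start from the empty set and apply the exchange with $Y^h,Y^{h-1},\ldots,Y^0$ in turn.
Call the result $X^{(i)}$, and let $X^{(0)}=\varnothing$.
Put $G_i=\sum_{a\in\mathbb Z}U[a,a+i-1]$, so that $G_0=0$.
Since $U[a,b]=U[a+1,b]$ for $a<0$ and for $a>h$, \eqref{eq:hd-exchange} gives
\[
f(X^{(i)})\ge f(\varnothing)+G_i-G_{i-1}.
\]

Let $X^\star$ be optimal and let $I\ge1$.
Restricting $X^\star$ to a window and using $f_n\ge0$ gives
\begin{align*}
U[a,a+I-1]\ge{}&\sum_{n:\,a\le h_n\le a+I-2}f_n(X^\star)\\
&-\sum_{n:\,a-1\le h_n\le a+I-1}f_n(\varnothing).
\end{align*}
Thus $G_I\ge(I-1)W^\star-(I+1)f(\varnothing)$, and
\begin{equation}\label{eq:hd-sum}
\sum_{i=0}^I\bigl(W^\star-f(X^{(i)})\bigr)\le2W^\star .
\end{equation}

\emph{Timing.}
IAB $n$ knows the function $f_n$ at round $1$.
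The maximization defining $Y^a$ separates over the subtrees of the IABs $v$ at depth $a-1$, with $v=r$ when $a=0$.
Each part depends only on the functions within $i$ hops of $v$, and we break its ties by a fixed rule.

By the definition of $A$, whether $n\in X^{(i)}$ depends only on the sets $Y^a$ with $h_n-i<a\le h_n$, restricted to $n$ and its ancestors.
For $n$ and for each of its children, the relevant IABs $v$ lie within $i$ hops of $n$.
So $n$ can compute all of these states from the functions within $2i$ hops, which reach it by round $2i+1$.
It then selects maximizers in \eqref{eq:fn} and informs its children in one more round.

Stay idle in rounds $0$ and $1$, and use stage $i$ in rounds $2i+2$ and $2i+3$.
By \eqref{eq:hd-sum}, inequality \eqref{eq:shortfall} holds with $H=2+2\cdot2=6$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Each part applies Lemma~\ref{lem:reduction}, part 2).
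By Assumption~\ref{as:iid}, the current channel state is independent of the history and of the common randomness.

\subsection{Proof of 1)}

Take a line of single-panel IABs $0,\ldots,g$.
Link $0$ is an access downlink at the donor, link $j\in\{1,\ldots,g\}$ is the downlink backhaul into IAB $j$, and link $g+1$ is an access downlink at IAB $g$.
Thus links $j$ and $j+1$ share a panel.
Link $g+1$ has rate $\omega$, a uniform bit, and all other links have rate one.
There is one flow to each of the two UEs.

Call the set of links $j\equiv g+\omega\pmod2$ the \emph{ideal pattern}.
It serves each link with probability $1/2$, so $\vlambda^0=(1/2,1/2)\in\Lambda$.
Take $q_0=1$ and $q_j=2$ for $j\ge1$.
Then $Z=g+3/2=\E[g+1+\omega]$.

Let $s_j$ indicate that link $j$ succeeds at a positive rate in round $t$, and set
\begin{align*}
D_t&=g+1+\omega-W(\vs_t)\\
&=\sum_{j=0}^g(1-s_j-s_{j+1})+(\omega-s_{g+1}).
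\end{align*}
All terms are nonnegative integers, and $D_t=0$ only for the ideal pattern.

For $t<g$, the action of the donor, and hence $s_0$, is independent of $\omega$.
Then $s_0$ disagrees with the ideal pattern with probability $1/2$, so $\E[D_t]\ge1/2$.
Since $g\le N$, we may take $D=g/2$, which gives $H(\mathcal G)\ge g/(2g+3)$.
The same calculation with $g=t+1$ gives the single-round error $1/(2t+5)$ quoted in Section~\ref{sec:intro}.

\subsection{Proof of 2)}

Use the same line with $g=\min\{h,\lfloor\sqrt N\rfloor\}$.
If $g=1$, part 1) gives $\Hnr(\mathcal G)\ge1/5$, so assume $g\ge2$.
Let $u=\lceil g/2\rceil$.
The IABs $0,\ldots,g-u$ are at least $u$ hops from IAB $g$.
Hence $(s_0,\ldots,s_{g-u})$ in round $u-1$ is independent of $\omega$, and we condition on this vector.

If it is zero, it was zero in all earlier rounds, since the policy is non-revising.
Then $D_t\ge g-u$ for $t<u$, and $\sum_tD_t\ge u(g-u)=\lfloor g^2/4\rfloor$.

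Otherwise, its first active link lies outside the ideal pattern with probability $1/2$.
In that event the link stays active, so $D_{N-1}\ge1$.
As $D_t$ is nonincreasing in $t$, it follows that $\sum_tD_t\ge N$.
The conditional expectation is at least $N/2\ge\lfloor g^2/4\rfloor$.

Therefore $\Hnr(\mathcal G)\ge\lfloor g^2/4\rfloor/(g+3/2)$.
This equals $g/7$ for $g=2$.
For $g\ge3$, it is at least $(g^2-1)/(4g+6)\ge g/7$.

\subsection{Proof of 3)}

\emph{The network.}
Take a line of three-panel IABs $0,\ldots,h$, with a separate panel for each neighbor and each UE.
Backhaul $j$ joins IABs $j-1$ and $j$.
For every $m\le2$, its downlink rate is $3$ and its uplink rate is $3(h-j+1)$.

For $1\le j\le h-1$, IAB $j$ has one UE with an uplink flow.
This access link has rate $2$ if $m\le\omega_j$ and rate $0$ otherwise, where the $\omega_j$ are independent uniform bits.
IAB $h$ has one UE with an uplink flow and one with a downlink flow, both with access rate $3$.

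These rates arise from \eqref{eq:sinr}.
Choose $\kappa$ with $2^\kappa>1+2\,\inr$, and let the MCS table have spectral efficiencies $l\kappa$ for $l=2,\ldots,3h$.
We count level $l$ as rate $l$.
The SINR thresholds $\gamma_l=2^{l\kappa}-1$ satisfy $\gamma_{l+1}>(1+2\,\inr)\gamma_l$.
Hence $\snr=(1+2\,\inr)\gamma_l$ gives rate $l$ for every $m\le2$.
The fading links are obtained with $\snr=(1+\omega_j\,\inr)\gamma_2$.

\emph{The load.}
Let every flow have rate $\lambda_f^0=3/2$.
This load is supported if each direction of each backhaul is served half of the time, each fading link is served three quarters of the time, and the two access links of IAB $h$ are always served.

Let $d_j$ and $u_j$ indicate success on the downlink and uplink of backhaul $j$.
For $1\le j\le h-1$, put $m_j=u_j+d_{j+1}$.
A global scheduler can choose $d_1$ uniformly, set $u_j=1-d_j$, and impose
\begin{equation}\label{eq:parity}
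d_{j+1}\equiv d_j+\omega_j+1\pmod2 .
\end{equation}
When both backhauls are active, \eqref{eq:parity} is equivalent to $m_j\equiv\omega_j\pmod2$.
Each $d_j$ is uniform and independent of $\omega_j$.
If $\omega_j=1$, then $m_j=1$ and the fading link is served.
If $\omega_j=0$, then $m_j=0$ with probability $1/2$.
The fading link is thus served with probability $3/4$, and $\vlambda^0\in\Lambda$.

\emph{The weights.}
Let $a_j$ indicate that the fading link at IAB $j$ succeeds at a positive rate.
Choose the multipliers so that
\[
W=\sum_{j=1}^{h-1}\Bigl(a_j+\frac{m_j}2\Bigr)+\frac12\sum_{j=1}^h(u_j+d_j).
\]
This is possible because each link has only one positive rate.
Then $Z=\frac54(h-1)+\frac h2\le\frac74h$.

Every schedule has $a_j\le\mathbf1\{m_j\le\omega_j\}$.
Checking the six cases gives
\[
\mathbf1\{m_j\le\omega_j\}+\frac{m_j}2=1+\frac{\omega_j}2-\frac12\mathbf1\{m_j\not\equiv\omega_j\}.
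\]
Call an idle backhaul, or an IAB $j\in\{1,\ldots,h-1\}$ with $m_j\not\equiv\omega_j\pmod2$, a \emph{defect}.
If $K_t$ is the number of defects in round $t$, then
\begin{equation}\label{eq:defects}
\E[W(\vs_t)]\le Z-\tfrac12\E[K_t].
\end{equation}

\emph{Counting defects.}
Consider the segment formed by the $2t+2$ backhauls $j-t,\ldots,j+t+1$ and the IABs $j-t,\ldots,j+t$ between them.
Let $\xi$ indicate that IAB $j-t-1$ transmits on the first of these backhauls in round $t$.
Let $\xi'$ indicate that IAB $j+t+1$ listens on the last one.
If the segment has no defect, then $d_{j-t}=\xi$ and $d_{j+t+1}=\xi'$, and \eqref{eq:parity} holds at each of its IABs.
Hence
\[
\xi'-\xi\equiv\sum_{l=j-t}^{j+t}(\omega_l+1)\pmod2 .
\]

Both outer IABs are $t+1$ hops from IAB $j$, so neither $\xi$ nor $\xi'$ depends on $\omega_j$.
Given the history, the common randomness, and the other fades, the congruence holds with probability $1/2$.
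The segment therefore contains a defect with probability at least $1/2$.

The line contains $\lfloor h/(2t+2)\rfloor$ disjoint segments.
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\[
\E[K_t]\ge\frac{h}{8(t+1)}\qquad\text{whenever }2t+2\le h.
\]
Let $M=\min\{\lfloor h/2\rfloor,N\}$.
By \eqref{eq:defects}, we may take $D=\frac h{16}\sum_{s=1}^M1/s$.
Therefore
\[
H(\mathcal G)\ge\frac DZ\ge\frac{\ln(M+1)}{28}\ge\frac1{28}\ln\min\{h/2,N\}.
\]

\end{document}
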